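\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\crefname{fact}{Fact}{Facts}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}

\title{Fermionic learning without perturbation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Slater determinant can be learned by estimating its one-body reduced density matrix and filling the most occupied orbitals of the estimate.
O'Gorman proved that, for $n$ electrons in $m$ modes, $O(n^2m^7\log(m/\delta)/\epsilon^2)$ random Gaussian Clifford measurements give fidelity $1-\epsilon$ with probability $1-\delta$.
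We give a short proof from first principles that $\lceil 4m^3\ln(2/\delta)/\epsilon\rceil$ of the same measurements suffice.
The proof rests on one identity: if the state is measured in the eigenbasis of the estimate, then the mean squared distance between the observed occupations and the estimated eigenvalues equals the squared Frobenius error.
Markov's inequality then bounds the fidelity, with no matrix perturbation bound and no formula for the overlap of two states.
We also derive the variance formula for these measurements in a few lines.
\end{abstract}

\section{Introduction}

Slater determinants describe non-interacting electrons and are the starting point of most electronic structure methods.
Each is determined by its one-body reduced density matrix (1-RDM), a projector whose rank is the number of electrons.
A learner, however, sees only a noisy estimate of this matrix, and must show that the state extracted from the estimate is close to the true one.

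O'Gorman~\cite[Theorem~6]{OGo22} did so for the fermionic classical shadows of Zhao et al.~\cite{ZRM21}, and later analyses reduced the number of samples~\cite{AG23,BMEL25,CZ26}.
Once the matrix has been estimated, these proofs have two further stages.
The first controls the effect of rounding the estimate to a projector.
The second passes from matrices to many-body states through an exact formula for their overlap.

We replace both stages by an application of Markov's inequality, in which the rounded matrix never appears.
The statistical part of the proof needs only a mean and a norm bound.
The whole argument consists of \cref{fact:hoeffding,lem:snapshot,lem:fidelity}, each of which is proved here in a few lines.

\paragraph{Classical shadows}

In a classical shadow protocol~\cite{HKP20}, one applies a random unitary $U$ to a copy of $\rho$, measures in the computational basis, and records the \emph{snapshot} $\ket{\phi}=U^\dagger\ket{\mathbf b}$, where $\mathbf b$ is the outcome.
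Averaging defines a channel $\mathcal M(\rho)=\E\ket{\phi}\bra{\phi}$.
For an observable $H$ in the range of $\mathcal M$, the estimator of $\Tr[\rho H]$ is $\hat h=\braket{\phi|\mathcal M^{-1}(H)|\phi}$.

\paragraph{Fermionic states and operators}

Let $a_1,\ldots,a_m$ be the annihilation operators of $m$ fermionic modes, with vacuum $\ket{\mathbf 0}$.
For $v\in\mathbb C^m$, write $a^\dagger(v)=\sum_j v_ja_j^\dagger$, and let $a(v)$ be its adjoint.
If $v_1,\ldots,v_m$ is an orthonormal basis of $\mathbb C^m$ (a basis of \emph{orbitals}), then the $a(v_k)$ obey the same anticommutation relations as the $a_k$.
Hence the states
\begin{align}\label{eq:basis}
a^\dagger(v_1)^{x_1}\cdots a^\dagger(v_m)^{x_m}\ket{\mathbf 0},
\qquad \mathbf x\in\{0,1\}^m,
\end{align}
form an orthonormal basis in which $a^\dagger(v_k)a(v_k)$ has eigenvalue $x_k$.
The electron number $\sum_k a^\dagger(v_k)a(v_k)=\sum_j a_j^\dagger a_j$ does not depend on the orbitals.
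An \emph{$n$-electron Slater determinant} is a state of the form \eqref{eq:basis} with $\mathbf x=1^n0^{m-n}$, and the list $v_1,\ldots,v_n$ is its classical description.

The 1-RDM of a state $\rho$ is the Hermitian matrix with entries $R(\rho)_{jk}=\Tr[\rho\,a_k^\dagger a_j]$.
If $\rho$ is measured in the basis \eqref{eq:basis}, the outcome $\mathbf x$ therefore satisfies
\begin{align}\label{eq:occupation}
\E x_k=v_k^\dagger R(\rho)v_k.
\end{align}
Since $v_k$ can be any unit vector, $0\preceq R(\rho)\preceq I$.
For a Slater determinant and its own orbitals, each $v_k^\dagger Rv_k$ is $0$ or $1$.
This forces $Rv_k=0$ or $(I-R)v_k=0$, so $R^2=R$.

The Majorana operators $\gamma_{2j-1}=a_j+a_j^\dagger$ and $\gamma_{2j}=-i(a_j-a_j^\dagger)$ anticommute pairwise and square to the identity.
For $\mu=\{\mu_1<\cdots<\mu_d\}\subseteq[2m]$, put $\Gamma_\mu=(-i)^{\binom d2}\gamma_{\mu_1}\cdots\gamma_{\mu_d}$.
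These Hermitian unitaries form an orthogonal basis of operators.
We write $\norm{\cdot}_F$ for the Frobenius norm.

\paragraph{Measurements and perfect matchings}

The affine-matchgate (or Gaussian Clifford) ensemble of \cite{ZRM21,OGo22} conjugates the $2m$ Majorana operators by a uniformly random permutation, up to signs that will not matter.
The computational basis is the joint eigenbasis of the operators $\Gamma_{\{2j-1,2j\}}=I-2a_j^\dagger a_j$.
One round of the protocol is therefore the following experiment.
\begin{quote}
Draw a uniformly random perfect matching $E$ of $[2m]$ and measure the $m$ commuting observables $\Gamma_e$, $e\in E$.
The snapshot $\ket{\phi}$ is the resulting joint eigenvector.
\end{quote}

This description gives the moments of every estimator directly.
For $\mu,\nu\subseteq[2m]$, let $2k_1,\ldots,2k_4$ be the sizes of $\mu\cap\nu$, $\mu\setminus\nu$, $\nu\setminus\mu$ and $[2m]\setminus(\mu\cup\nu)$.
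Define
\begin{align}\label{eq:lambda}
\lambda_{\mu,\nu}=\binom{m}{k_1,k_2,k_3,k_4}\bigg/\binom{2m}{2k_1,2k_2,2k_3,2k_4}
\end{align}
if all four sizes are even, and $\lambda_{\mu,\nu}=0$ otherwise.
Let $\lambda_\mu=\lambda_{\mu,\emptyset}$.

\begin{restatable}{theorem}{momentthm}\label{thm:moments}
The channel satisfies $\mathcal M(\Gamma_\mu)=\lambda_\mu\Gamma_\mu$.
If $\rho$ is a state and $H=\sum_{\abs{\mu}\text{ even}}h_\mu\Gamma_\mu$ is Hermitian, then
\begin{align*}
\E\hat h^2=\sum_{\abs{\mu},\abs{\nu}\text{ even}}
\frac{\lambda_{\mu,\nu}}{\lambda_\mu\lambda_\nu}\,h_\mu h_\nu\Tr[\rho\,\Gamma_\mu\Gamma_\nu].
\end{align*}
\end{restatable}

The eigenvalues are due to Zhao et al.~\cite{ZRM21}.
The second moment is \cite[Theorem~3]{OGo22}, where the trace is written $2^mg_{\mu\nu}$; see also Wan et al.~\cite{WHLB23}.
A short proof is given in \cref{sec:moments}, although the learning theorem does not need it.

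\paragraph{Learning a Slater determinant}

Our main contribution is the proof, in \cref{sec:learning}, of the following theorem.

\begin{restatable}{theorem}{learningthm}\label{thm:learning}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$.
Given
\begin{align*}
N=\left\lceil\frac{4m^3\ln(2/\delta)}{\epsilon}\right\rceil
\end{align*}
copies of an unknown Slater determinant $\ket{\psi}$ of $n$ electrons in $m$ modes, one can find a classical description of a Slater determinant $\ket{\hat\psi}$ that satisfies $\abs{\braket{\hat\psi|\psi}}^2\geq1-\epsilon$ with probability at least $1-\delta$.
Each copy is measured once, in an independent affine-matchgate basis, and the total time is $\mathrm{poly}(m,1/\epsilon,\log(1/\delta))$.
\end{restatable}

This implies \cite[Theorem~6]{OGo22}, which uses $O(n^2m^7\log(m/\delta)/\epsilon^2)$ copies and assumes $\epsilon\leq n/m$.
The algorithm is the same.
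Its original analysis uses the shadow norm of the 1-RDM entries, the Gershgorin circle theorem, and the determinant formula for the overlap.

To compare with other work, we state all rates in terms of the infidelity $\epsilon$.
Aaronson and Grewal~\cite{AG23} obtained $\tilde O(m^3n^2/\epsilon^2)$ from a matrix perturbation bound and the determinant formula.
The closest result is that of Bittel et al.~\cite{BMEL25}, who obtained $O(m^3\log(m/\delta)/\epsilon)$ for all pure Gaussian states.
They round the estimated covariance matrix and then apply a sharp distance bound, which they derive from the exact Gaussian fidelity formula.
Christensen and Zhao~\cite{CZ26} combined that bound with Haar-random orbital rotations and matrix concentration to get $\tilde O(mn^2/\epsilon)$, which is better than \cref{thm:learning} when $n\ll m$.
Mixed Gaussian states can be learned with constant confidence from $O(m^3/\epsilon)$ adaptive single-copy measurements~\cite{Rub26}, or from $O(m^2/\epsilon)$ copies measured jointly~\cite{Che26}.
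Our aim is a simpler proof, and we do not claim an optimal rate.

The idea is as follows.
Let $R$ be the true 1-RDM, and let the estimate $\hat R$ have eigenvalues $r_1\geq\cdots\geq r_m$.
Imagine measuring the occupations $x_k$ of the eigenvectors of $\hat R$ in the true state.
Because both $x_k$ and $R$ are equal to their own squares,
\begin{align}\label{eq:identity}
\E\sum_{k=1}^m(x_k-r_k)^2=\norm{R-\hat R}_F^2.
\end{align}
The fidelity is the probability of the outcome $1^n0^{m-n}$, and every other outcome makes the sum at least $1/2$.
So the infidelity is at most $2\norm{R-\hat R}_F^2$.

\section{Acknowledgements}

Several ingredients come from earlier work.
Bounding a fidelity by counting wrongly occupied orbitals is an established idea; see Schilling et al.~\cite{SGC13}, the fidelity witness of Gluza et al.~\cite{GKEA18}, and \cite[Lemma~1]{BMEL25}.
The step that we have not seen elsewhere is to compare the occupations with the \emph{unrounded} eigenvalues, which makes \cref{eq:identity} exact and removes the analysis of rounding.
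The identity is related to the opening step in the proof of the Hoffman--Wielandt inequality~\cite{HW53}.
The resulting bound, \cref{lem:fidelity}, also follows from \cite[Theorem~1]{BMEL25} and a rounding argument, so we claim only its proof.

The description of the measurements by perfect matchings appears in \cite{BBO20,OGo22}.
The observation that a snapshot either measures a monomial or assigns it the value zero is familiar from Pauli shadows~\cite{HKP20}.
Deterministic bounds or identities for a snapshot take the place of third-moment calculations in \cite{CZ26,Rub26} as well.
\cref{fact:hoeffding}, and the use of $\cosh$ to prove it, can be found in Pinelis~\cite{Pin94}.

\appendix
\section{Statistics of the estimator}

\subsection{A useful fact}

We use Hoeffding's inequality for vectors, and include a proof for completeness.

\begin{fact}\label{fact:hoeffding}
Let $Y_1,\ldots,Y_N$ be independent mean-zero random vectors in a real Euclidean space, with $\norm{Y_t}\leq B$.
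Then for all $\eta>0$,
\begin{align*}
\Pr\left[\norm[\Big]{\frac1N\sum_{t=1}^NY_t}\geq\eta\right]\leq2\exp\left(-\frac{N\eta^2}{2B^2}\right).
\end{align*}
\end{fact}

\begin{proof}
Fix a vector $w$, and let $Y$ have mean zero and norm at most $b$.
Then $\norm{w+Y}^2\leq\norm{w}^2+b^2+2\langle w,Y\rangle$.
The right side lies between $(\norm{w}-b)^2$ and $(\norm{w}+b)^2$, and its mean is the midpoint.
The function $\cosh\sqrt u=\sum_k u^k/(2k)!$ is increasing and convex for $u\geq0$, so bounding it by its chord gives
\begin{align*}
\E\cosh\norm{w+Y}
\leq\frac{\cosh(\norm{w}-b)+\cosh(\norm{w}+b)}{2}
=\cosh b\,\cosh\norm{w}
\leq e^{b^2/2}\cosh\norm{w}.
\end{align*}
For $\theta>0$, applying this to $\theta Y_1,\ldots,\theta Y_N$ in turn yields $\E\cosh\norm{\theta\sum_tY_t}\leq e^{N\theta^2B^2/2}$.
By Markov's inequality, the probability in question is at most $2e^{N\theta^2B^2/2-N\theta\eta}$.
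Take $\theta=\eta/B^2$.
\end{proof}

\subsection{The 1-RDM of a snapshot}

\begin{lemma}\label{lem:snapshot}
Let $\ket{\phi}$ be a snapshot of any state $\rho$, and let
\begin{align}\label{eq:X}
X=\tfrac12I+(2m-1)\left(R(\phi)-\tfrac12I\right).
\end{align}
Then $\E X=R(\rho)$ and $\norm{X-R(\rho)}_F\leq m^{3/2}$.
\end{lemma}

\begin{proof}
Fix a pair $e\subseteq[2m]$.
It belongs to $E$ with probability $1/(2m-1)$.
In that case $\braket{\phi|\Gamma_e|\phi}$ is the measured value of $\Gamma_e$, whose mean is $\Tr[\rho\Gamma_e]$.
Otherwise some $f\in E$ shares exactly one index with $e$.
Then $\Gamma_f$ anticommutes with $\Gamma_e$ and $\Gamma_f\ket{\phi}=\pm\ket{\phi}$, so $\braket{\phi|\Gamma_e|\phi}=0$.
Thus
\begin{align*}
(2m-1)\E\braket{\phi|\Gamma_e|\phi}=\Tr[\rho\Gamma_e].
\end{align*}
The $(j,k)$ entry of $R(\cdot)-\frac12I$ is the expectation of $\frac12[a_k^\dagger,a_j]$.
This is a linear combination of commutators of Majorana operators, hence of the $\Gamma_e$, and so $\E X=R(\rho)$.

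Every 1-RDM has its spectrum in $[0,1]$, and is therefore within Frobenius distance $\sqrt m/2$ of $\frac12I$.
The triangle inequality gives $\norm{X-R(\rho)}_F\leq(2m-1)\sqrt m/2+\sqrt m/2=m^{3/2}$.
\end{proof}

\subsection{Second moment for a general observable}\label{sec:moments}

The same case distinction proves \cref{thm:moments}, which we repeat here.

\momentthm*

\begin{proof}
Let $s_\mu=\braket{\phi|\Gamma_\mu|\phi}$.
If some $f\in E$ has exactly one index in $\mu$, then $\Gamma_f$ anticommutes with $\Gamma_\mu$ and $s_\mu=0$.
Otherwise $\mu$ is a union of edges, $\Gamma_\mu$ is up to sign a product of measured observables, and $s_\mu$ is its measured value.
So $s_\mu s_\nu$ vanishes unless both $\mu$ and $\nu$ are unions of edges, in which case it is the measured value of $\Gamma_\mu\Gamma_\nu$.

This case occurs exactly when $E$ matches each of the four sets in the definition of $\lambda_{\mu,\nu}$ within itself.
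A set of size $2k$ has $(2k)!/(2^kk!)$ perfect matchings and a set of odd size has none, so the probability is $\lambda_{\mu,\nu}$.
Therefore
\begin{align}\label{eq:correlation}
\E[s_\mu s_\nu]=\lambda_{\mu,\nu}\Tr[\rho\,\Gamma_\mu\Gamma_\nu].
\end{align}
For $\nu=\emptyset$, this reads $\Tr[\mathcal M(\rho)\Gamma_\mu]=\lambda_\mu\Tr[\rho\Gamma_\mu]$ for all $\rho$ and $\mu$, which is the first claim.
It follows that $\hat h=\sum_{\abs{\mu}\text{ even}}h_\mu s_\mu/\lambda_\mu$.
Squaring and applying \cref{eq:correlation} gives the second claim.
\end{proof}

Only the distribution of $E$ was used.
An ensemble with one unitary per matching therefore has the same channel, as shown in \cite[Theorem~5]{OGo22}, and serves equally well in \cref{thm:learning}.

\section{Learning a Slater determinant}\label{sec:learning}

We now turn to \cref{thm:learning}.

\learningthm*

\begin{proof}[Proof of \cref{thm:learning}]
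Take one snapshot of each copy, form the matrices $X_1,\ldots,X_N$ of \cref{eq:X}, and diagonalize their average:
\begin{align*}
\hat R=\frac1N\sum_{t=1}^NX_t=\sum_{k=1}^mr_kv_kv_k^\dagger,
\qquad r_1\geq\cdots\geq r_m,
\end{align*}
with $v_1,\ldots,v_m$ orthonormal.
Output $\ket{\hat\psi}=a^\dagger(v_1)\cdots a^\dagger(v_n)\ket{\mathbf 0}$.
Its accuracy is controlled by the next lemma, which we prove afterwards.

\begin{lemma}\label{lem:fidelity}
Let $\ket{\psi}$ be an $n$-electron Slater determinant with 1-RDM $R$.
Let $\hat R$ be any $m\times m$ Hermitian matrix, and define $\ket{\hat\psi}$ from it as above, breaking ties arbitrarily.
Then
\begin{align*}
1-\abs{\braket{\hat\psi|\psi}}^2\leq2\norm{R-\hat R}_F^2.
\end{align*}
\end{lemma}

Hermitian matrices with the Frobenius norm form a real Euclidean space.
By \cref{lem:snapshot}, we may apply \cref{fact:hoeffding} to $Y_t=X_t-R$ with $B^2=m^3$ and $\eta^2=\epsilon/2$.
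Hence
\begin{align*}
\Pr\left[\abs{\braket{\hat\psi|\psi}}^2<1-\epsilon\right]
\leq\Pr\left[\norm{\hat R-R}_F^2\geq\frac\epsilon2\right]
\leq2\exp\left(-\frac{N\epsilon}{4m^3}\right)
\leq\delta.
\end{align*}

Each measurement takes $O(m^2)$ gates that exchange neighboring Majorana operators.
Each $X_t$ is read off from the matching and the $m$ measured signs, as in the proof of \cref{lem:snapshot}.
The remaining work is to average these matrices and diagonalize the result, so the time is polynomial.\footnote{As in \cite{OGo22}, classical linear algebra is treated as exact. Since \cref{lem:fidelity} holds for every Hermitian matrix, the backward error of a numerical diagonalization would simply be added to $\norm{R-\hat R}_F$.}
\end{proof}

\begin{proof}[Proof of \cref{lem:fidelity}]
Let $\mathbf x$ be the outcome of measuring $\ket{\psi}$ in the basis \eqref{eq:basis} built from the eigenvectors $v_k$ of $\hat R$.
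The string $\mathbf x$ has exactly $n$ ones, and it equals $1^n0^{m-n}$ with probability $\abs{\braket{\hat\psi|\psi}}^2$.
Using $x_k^2=x_k$ and \cref{eq:occupation}, then $R^2=R$, and then $\hat Rv_k=r_kv_k$, we find
\begin{align}\label{eq:one-orbital}
\E(x_k-r_k)^2
=(1-2r_k)\,v_k^\dagger Rv_k+r_k^2
=\norm{(R-r_kI)v_k}^2
=\norm{(R-\hat R)v_k}^2.
\end{align}
Summing over $k$ shows that $S=\sum_k(x_k-r_k)^2$ has mean $\norm{R-\hat R}_F^2$.

If $\mathbf x\neq1^n0^{m-n}$, then $x_k=0$ and $x_l=1$ for some $k\leq n<l$.
Since $r_k\geq r_l$,
\begin{align*}
S\geq r_k^2+(1-r_l)^2\geq\tfrac12(r_k+1-r_l)^2\geq\tfrac12.
\end{align*}
By Markov's inequality, this has probability at most $2\E S=2\norm{R-\hat R}_F^2$.
\end{proof}

The constant $2$ cannot be lowered: take $m=2$, $n=1$ and $\hat R=\frac12I$, with $v_1$ the empty orbital.
The two remarks below are not needed for \cref{thm:learning}.
They show that the same argument replaces the rounding and overlap steps of \cite{CZ26} and of the pure-state algorithm of \cite{BMEL25}.

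\begin{remark}[Operator-norm error]
Let $n\geq1$, and suppose that $R-\hat R$ has operator norm $\eta\leq1/2$.
Then $r_n\geq1/2$, because $v^\dagger\hat Rv\geq1-\eta$ for all unit vectors $v$ in the $n$-dimensional range of $R$.
Every outcome other than $1^n0^{m-n}$ therefore has $\sum_{k\leq n}(x_k-r_k)^2\geq1/4$.
By \cref{eq:one-orbital}, this sum has mean at most $n\eta^2$, so the infidelity is at most $4n\eta^2$.
\end{remark}

\begin{remark}[Pure Gaussian states]
The covariance matrix of $\ket{\psi}$ is the real antisymmetric matrix $G$ with $G_{pq}=\braket{\psi|\Gamma_{\{p,q\}}|\psi}$ for $p<q$.
For a pure Gaussian state it is orthogonal, so $\norm{G}_F^2=2m$.
Given a real antisymmetric estimate $\hat G$, make an orthogonal change of Majorana basis so that $\hat G$ vanishes above the diagonal except for the entries $\hat G_{2k-1,2k}=r_k\geq0$.
Output the Gaussian state on which every $\Gamma_{\{2k-1,2k\}}$ equals $+1$.
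Measuring these observables on $\ket{\psi}$ gives signs $z_k$ with
\begin{align*}
\E\sum_k(z_k-r_k)^2=m-2\sum_kr_kG_{2k-1,2k}+\sum_kr_k^2=\tfrac12\norm{G-\hat G}_F^2.
\end{align*}
A single $z_k=-1$ makes the sum at least $1$, so the infidelity is at most $\frac12\norm{G-\hat G}_F^2$.
\end{remark}

\begin{thebibliography}{WHLB23}

\bibitem[AG23]{AG23}
S.~Aaronson and S.~Grewal.
Efficient tomography of non-interacting fermion states.
In \emph{TQC 2023}. arXiv:2102.10458.

\bibitem[BBO20]{BBO20}
X.~Bonet-Monroig, R.~Babbush, and T.~E. O'Brien.
Nearly optimal measurement scheduling for partial tomography of quantum states.
\emph{Physical Review X} 10, 031064 (2020).

\bibitem[BMEL25]{BMEL25}
L.~Bittel, A.~A. Mele, J.~Eisert, and L.~Leone.
Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography.
arXiv:2409.17953.

\bibitem[Che+26]{Che26}
S.~Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A. Mele, M.~Walter, and F.~Witteveen.
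Optimal tomography of bosonic and fermionic Gaussian states.
arXiv:2607.11847 (2026).

\bibitem[CZ26]{CZ26}
A.~Christensen and A.~Zhao.
Learning fermionic linear optics with Heisenberg scaling and physical operations.
arXiv:2602.05058 (2026).

\bibitem[GKEA18]{GKEA18}
M.~Gluza, M.~Kliesch, J.~Eisert, and L.~Aolita.
Fidelity witnesses for fermionic quantum simulations.
\emph{Physical Review Letters} 120, 190501 (2018).

\bibitem[HKP20]{HKP20}
H.-Y. Huang, R.~Kueng, and J.~Preskill.
Predicting many properties of a quantum system from very few measurements.
\emph{Nature Physics} 16, 1050--1057 (2020).

\bibitem[HW53]{HW53}
A.~J. Hoffman and H.~W. Wielandt.
The variation of the spectrum of a normal matrix.
\emph{Duke Mathematical Journal} 20, 37--39 (1953).

\bibitem[OGo22]{OGo22}
B.~O'Gorman.
Fermionic tomography and learning.
arXiv:2207.14787 (2022).

\bibitem[Pin94]{Pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
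\emph{Annals of Probability} 22, 1679--1706 (1994).

\bibitem[Rub26]{Rub26}
R.~Rubin.
Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements.
arXiv:2611.13428 (2026).

\bibitem[SGC13]{SGC13}
C.~Schilling, D.~Gross, and M.~Christandl.
Pinning of fermionic occupation numbers.
\emph{Physical Review Letters} 110, 040404 (2013).

\bibitem[WHLB23]{WHLB23}
K.~Wan, W.~J. Huggins, J.~Lee, and R.~Babbush.
Matchgate shadows for fermionic quantum simulation.
\emph{Communications in Mathematical Physics} 404, 629--700 (2023).

\bibitem[ZRM21]{ZRM21}
A.~Zhao, N.~C. Rubin, and A.~Miyake.
Fermionic partial tomography via classical shadows.
\emph{Physical Review Letters} 127, 110504 (2021).

\end{thebibliography}

\end{document}
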